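# COUNTING THE LOCAL MINIMA OF THE FEASIBILITY PUMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasibility pump descends on the sum of the objective and a penalty for lack of integrality, and it cycles at local minima of this sum. We ask which penalty has the fewest local minima. We count them for an arbitrary bounded mixed integer linear program, averaging over translations of the LP feasible set relative to the integer lattice. For the $l_1$ penalty, with ties broken by a generic objective, the mean count rises with the penalty weight to $\int e^{-2\operatorname{dist}_1(y,P)}dy$, where $P$ is the projection of the LP feasible set onto the integer variables. Our main result is that this number is a lower bound for every smooth, strictly convex or strictly concave penalty applied equally to all integer variables, when the objective is zero or the weight tends to infinity. An analogous result holds for binary variables. For each such penalty the gap can be exponential in the dimension. By contrast, unequal weights in the $l_1$ norm never raise the generic mean count above this number.

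**Key words.** feasibility pump, local minima, concave penalties, integer programming, Wills functional

**AMS subject classifications.** 90C11, 90C59, 52A22

## 1. Introduction.

The feasibility pump (FP) [10] looks for a feasible point of a mixed integer program by alternately rounding and projecting back onto the linear programming (LP) feasible set. Boland, Eberhard, Engineer, and Tsoukalas [4] showed that the FP and its objective version [1] are descent methods for $g+rI$. Here $g$ is the objective, $r>0$ is a weight, and $I$ is the $l_1$ distance to the integer lattice. A cycling point with a unique rounding is a local minimum of this function, and for convex $g$ every strict local minimum is a cycling point [4, Propositions 5.2 and 5.5]. See [3] for a survey of the method.

The $l_1$ norm is convenient because it makes the projection an LP, but there are other choices. Euclidean projections are used for nonlinear problems [5], and De Santis, Lucidi, and Rinaldi [6] obtain good computational results with concave penalties. To cover all of these, [4] introduces integer compatible regularization functions. The main examples are $\sum_j p(|x_j|)$, which induce the penalties

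$$
I_p(x)=\sum_{j=1}^n p(\operatorname{dist}(x_j,\mathbf Z)). \tag{1.1}
$$

Later theory has studied how to leave a cycling point, by random flips [7] or by updating penalty weights [11]. We know of no work that counts these points or compares their number across penalties. Mean counts of local minima are familiar in random combinatorial problems [9], but there the landscape is fixed and the whole instance is random.

In this paper we ask which $p$ in (1.1) gives the fewest local minima. We fix an arbitrary bounded instance and randomize only its position relative to the lattice. Let $P$ be the projection of its LP feasible set onto the integer variables, and put

$$
W(P)=\int_{\mathbf R^n}e^{-2\operatorname{dist}_1(y,P)}\,dy. \tag{1.2}
$$

For a generic objective and all but finitely many $r$, we show that the mean number of local minima of $g+rI$ is nondecreasing in $r$, with limit $W(P)$. We then show that every smooth, strictly convex or strictly concave $p$ of finite slope gives at least $W(P)$, when $g=0$ or in the limit $r\to\infty$. So bending the linear penalty in either direction cannot help. The proof lowers the largest slope of $p$ in stages and shows that the count never increases.

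The quantity (1.2) is a generalized Wills functional [12, 2], and one limiting case of our inequality follows from known results in convex geometry. When $P$ is a large piece of a subspace and $p(t)=t^2$, the two counts become a projection of the cross-polytope and a section of the cube. These are separated by the theorems of Ivanov [13] and Vaaler [15]. Our proof uses neither theorem, and it covers every polytope and every penalty in the class above. The results concern mean numbers of local minima. They do not bound the probability that a particular run succeeds.

Section 2 defines the counts, and section 3 gives a formula for them. Section 4 evaluates the formula for the $l_1$ norm. Section 5 proves the comparison, and section 6 examines the size of the gap.

## 2. Penalties, translations, and ties.

Consider the problem

$$
\min\{c^Tx+\bar c^T\bar x \mid Ax+\bar A\bar x\ge b,\ x\in\mathbf Z^n\},
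$$

with a nonempty bounded LP feasible set. Let $h(x)$ be the least LP objective value for fixed $x$, with $h=+\infty$ outside $P$. We use only that $h$ is a polyhedral convex function whose domain is a nonempty polytope $P$. For a zero objective, $h$ is the indicator $\iota_P$, equal to $0$ on $P$. Local minima are counted in the variables $x$, at points of finite value.

**Assumption.** The function $p$ is continuously differentiable on $[0,\frac12]$, satisfies $p(0)=0$, and is of one of two types.

- *Linear:* $p(t)=\tau t$ with $\tau>0$.
- *Curved:* on $(0,\frac12)$, $p$ is twice continuously differentiable, $p'>0$, and $p''$ never vanishes.

In both cases we write $\tau=\max p'$ and $\phi(s)=p(\operatorname{dist}(s,\mathbf Z))$.

The curved penalties include $t^q$ for $q>1$, the function $t(1-t)$, and the four concave penalties (3.2)–(3.5) of [4]. When $h=\iota_P$, the penalty $t^q$ has the same local minima as the $l_q$ distance to the lattice.

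Replacing $b$ by $b+A\theta$ translates the instance by $\theta$. For a $\mathbf Z^n$-periodic penalty $\Phi$, define

$$
N(h,\Phi)=\int_{[0,1)^n}\#\{\text{local minima of } h(\cdot-\theta)+\Phi\}\,d\theta .
$$

To treat binary and other bounded variables, fix positive integers $u_1,\dots,u_n$ and add the bounds $0\le x\le u$, which are not translated:

$$
N^u(h,\Phi)=\int_{\mathbf R^n}\#\{\text{local minima of } h(\cdot-\theta)+\Phi \text{ over } [0,u]\}\,d\theta .
$$

Up to a factor independent of $\Phi$, this is the mean over all translations that are LP feasible. When $h=\iota_P$, every feasible integral point is a local minimum for every penalty. Differences in the counts are then differences in the number of nonintegral local minima.

For $J\subseteq[n]=\{1,\dots,n\}$, let $\operatorname{dist}_J(y)$ be the least $l_1$ distance from $y$ to a point of $P$ that agrees with $y$ outside $J$. It is $+\infty$ if there is no such point. Put $u^J=\prod_{j\in J}u_j$ and

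$$
W_J=\int_{\mathbf R^n}e^{-2\operatorname{dist}_J(y)}dy,\qquad W=W_{[n]}=W(P),\qquad W^u=\sum_{J\subseteq[n]}u^JW_J .
$$

We need some standard polyhedral duality; see [14] for background. The *cells* of $h$ are the projections of the bounded faces of its epigraph, and their relative interiors partition $P$. Let $L_F$ be the linear space parallel to a cell $F$. The polyhedron $D_F=-\partial h(z)$ is the same for all $z\in\operatorname{ri}F$, and its affine hull is a translate of $L_F^\perp$. Its relative boundary is covered by sets $D_{F'}$ of smaller dimension. If $z\in \operatorname{ri}F$ and $v\in\operatorname{ri}D_F$, the subgradient inequality gives an $\eta>0$ with

$$
h(z+d)-h(z)+v^Td\ \ge\ \eta\operatorname{dist}(d,L_F)\quad\text{for all } d. \tag{2.1}
$$

For $B\subseteq[n]$ we write $S=[n]\setminus B$, and $\pi_B,\pi_S$ denote coordinate projections. Call $(F,B)$ a *basis* if $\pi_S$ maps $\operatorname{aff}F$ bijectively onto $\mathbf R^S$. Equivalently, $\pi_B$ maps $\operatorname{aff}D_F$ bijectively onto $\mathbf R^B$. For $a\in\mathbf R^B$, let $v^{F,B}(a)$ be the point of $\operatorname{aff}D_F$ with $B$-part $a$.

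For a finite set $\Lambda\subset\mathbf R$, call $h$ *$\Lambda$-generic* if, for all $F$ and $B$,

$$
\pi_B(\operatorname{aff}D_F)\cap\Lambda^B\neq\emptyset\quad\Longrightarrow\quad \pi_B(\operatorname{aff}D_F)=\mathbf R^B .
$$

Adding a linear function to $h$ translates all the $D_F$. So $h$ becomes $\Lambda$-generic after adding any linear function outside a finite union of hyperplanes. Counting dimensions gives the following.

*Remark 2.1.* Let $h$ be $\Lambda$-generic, $(F,B)$ a basis, and $a\in\Lambda^B$. Then $v=v^{F,B}(a)$ is not on the relative boundary of $D_F$, and $v_j\notin\Lambda$ for $j\in S$.

We call the pair $(h,p)$ *regular* in two cases:

- $p$ is linear and $h$ is $\{\pm\tau\}$-generic;
- $p$ is curved and no $D_F$ lies in a hyperplane $v_j=\pm\tau$.

For curved $p$, the pair $(\iota_P,p)$ is always regular, because each $D_F$ contains the origin. Also, for any $h$ and curved $p$, the pair $(h,rp)$ is regular for all but finitely many $r$.

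## 3. A general formula for the number of local minima.

For $B\subseteq J\subseteq[n]$ and $a\in\mathbf R^B$, define

$$
\mu^J_B(a,\tau)=\sum_{F}\operatorname{vol}(\pi_SF)\ \mathbf 1\big[v\in\operatorname{ri}D_F,\ |v_j|<\tau\text{ for } j\in J\setminus B\big].
$$

The sum is over cells $F$ for which $(F,B)$ is a basis, and $v=v^{F,B}(a)$. A point has zero-dimensional volume one. For a random vector $\xi$ with independent, identically distributed, symmetric coordinates, put

$$
M_J(h,\xi,\tau)=\sum_{B\subseteq J}\mathbf E\,\mu^J_B(\xi_B,\tau).
$$

The *slope vector* of $p$ is the vector $\xi$ whose coordinates are the values of $\phi'$ at independent uniform points of $[-\frac12,\frac12]$. These are $\pm\tau$ if $p$ is linear, and they have a density if $p$ is curved.

Say that a *tie* occurs if some $v^{F,B}(\xi_B)$ lies on the relative boundary of $D_F$, or has an $S$-coordinate equal to $\pm\tau$. For a regular pair, ties have probability zero. In the linear case this is Remark 2.1. In the curved case, a tie confines $\xi_B$ to finitely many proper affine subspaces.

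**Proposition 3.1.** *Let $(h,p)$ be regular, and let $\xi$ be the slope vector of $p$. Then*

$$
N(h,I_p)=M_{[n]}(h,\xi,\tau),\qquad N^u(h,I_p)=\sum_{J\subseteq[n]}u^JM_J(h,\xi,\tau).
$$

*Proof.* We treat concave $p$, including linear $p$, here. Strictly convex $p$ is treated in Appendix A. We begin with $N^u$. After expanding a product, its formula reads

$$
N^u=\sum_{(F,B)}\operatorname{vol}(\pi_SF)\,u^B\,\mathbf E\Big[\mathbf 1[v\in\operatorname{ri}D_F]\prod_{j\in S}\big(1+u_j\mathbf 1[|v_j|<\tau]\big)\Big],\quad v=v^{F,B}(\xi_B). \tag{3.1}
$$

Outside a countable union of proper affine subspaces, $\theta$ has the following property:

$$
\text{if } x-\theta\in F \text{ and } x_C\in\tfrac12\mathbf Z^C \text{ for some } C\subseteq[n], \text{ then } \pi_C(L_F)=\mathbf R^C. \tag{3.2}
$$

Fix such a $\theta$. Let $x$ be a local minimum, with $z=x-\theta\in\operatorname{ri}F$, and let $B$ index its nonintegral coordinates.

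We claim that $(F,B)$ is a basis. By (3.2), $\pi_S$ is onto. If it is not injective on $L_F$, choose a nonzero $d\in L_F$ with minimal support $C\subseteq B$. Near $t=0$, the function $h(z+td)$ is affine and each $\phi(x_j+td_j)$ is concave. Their sum has a local minimum at $0$, so it is locally constant and each summand is locally affine. This is impossible for curved $p$.

For linear $p$, it shows that $a=(\phi'(x_j))_{j\in C}\in\{\pm\tau\}^C$ satisfies $(a-v_C)^Td_C=0$ for $v\in D_F$. By minimality of $C$, this equation defines the hyperplane $\pi_C(\operatorname{aff}D_F)$. That contradicts genericity and proves the claim. Since $|S|=\dim F$, (3.2) now also shows that no coordinate of $x_B$ is a half-integer.

Next take any point $x$ of this form. Put $a=(\phi'(x_j))_{j\in B}$ and $v=v^{F,B}(a)$. Since $p'(0)=\tau$, a feasible displacement $d$ changes the function by

$$
\big[h(z+d)-h(z)+v^Td\big]+\sum_{j\in S}\big(\tau|d_j|-v_jd_j\big)+o(\|d\|).
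$$

Suppose that $v\in\operatorname{ri}D_F$ and that, for each $j\in S$,

$$
v_j<\tau\ \text{ if } x_j<u_j,\qquad v_j>-\tau\ \text{ if } x_j>0. \tag{3.3}
$$

By (2.1) and injectivity of $\pi_S$ on $L_F$, the change is at least a positive multiple of $\|d\|$ for small $d$. So $x$ is a strict local minimum. Conversely, at a local minimum the first order conditions give a point of $D_F$ with $B$-part $a$ that satisfies (3.3) weakly. This point must be $v$. The two sets of conditions differ only at ties.

Condition (3.3) allows all $u_j+1$ values of $x_j$ if $|v_j|<\tau$, and exactly one value if $|v_j|>\tau$. For fixed $x_S$, the map $(x_B,z_S)\mapsto\theta=x-z$ is affine and preserves volume. Ties therefore affect only a null set of $\theta$. Integrating over $z_S\in\pi_SF$ and $x_B\in[0,u_B]$ gives (3.1).

For $N$, periodicity lets us integrate over all $\theta\in\mathbf R^n$ and count only the local minima in $[-\frac12,\frac12)^n$. The same argument applies. Now $u^B$ is replaced by $1$, and each $j\in S$ contributes the factor $\mathbf 1[|v_j|<\tau]$. ∎

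## 4. The $l_1$ projection and the role of the weight.

We now relate the quantities $\mu_B^J$ to the projection step of the FP. For later use, we allow some coordinates to carry a fixed linear cost. Fix $Z\subseteq J$ and $a\in\mathbf R^Z$, and put $Y=J\setminus Z$. For $y\in\mathbf R^{[n]\setminus Z}$, consider

$$
\min\{h(x)+a^Tx_Z+\tau\|x_Y-y_Y\|_1 \mid x_j=y_j\text{ for } j\notin J\}. \tag{4.1}
$$

Let $\lambda^{Z,a}_\tau(y)$ be the largest value of $\|x_Y-y_Y\|_1$ over the minimizers, or $+\infty$ if (4.1) is infeasible. The dependence on $J$ is suppressed. Adding the optimality inequalities for two weights, as in [4, proof of Proposition 5.6], gives

$$
\lambda^{Z,a}_\tau(y)\le\lambda^{Z,a}_\sigma(y)\quad\text{whenever } 0<\sigma<\tau. \tag{4.2}
$$

When $Z=\emptyset$ we write $\lambda_\tau$. Put $\omega=\max_Ph-\min_Ph$. Comparison with a nearest feasible point gives

$$
\operatorname{dist}_J(y)\le\lambda_\tau(y)\le\operatorname{dist}_J(y)+\omega/\tau. \tag{4.3}
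$$

The next lemma uses a decomposition by faces and normal directions, as in the usual proof of Steiner's formula.

**Lemma 4.1.** *Let $h$ be $\Lambda$-generic, where $\Lambda$ contains $\pm\tau$ and the entries of $a$. Then (4.1) has a unique minimizer for almost every $y$ for which it is feasible. Moreover, for every $\delta>0$,*

$$
\sum_{T\subseteq Y}\ \sum_{\varepsilon\in\{\pm1\}^T}\delta^{|T|}\,\mu^J_{Z\cup T}\big((a,\tau\varepsilon),\tau\big)=\int \exp\big(-\lambda_\tau^{Z,a}(y)/\delta\big)\,dy. \tag{4.4}
$$

*Proof.* Let $x\in\operatorname{ri}F$ be a minimizer. Put $T=\{j\in Y\mid x_j\ne y_j\}$, $\varepsilon=\operatorname{sign}(x_T-y_T)$, and $B=Z\cup T$. Optimality gives $v\in D_F$ with $v_B=(a,\tau\varepsilon)$ and $|v_j|\le\tau$ on $J\setminus B$.

By genericity, $\pi_B(\operatorname{aff}D_F)=\mathbf R^B$, so $\pi_S$ is injective on $L_F$. Since $y_S\in\pi_SF$, it is also onto unless $y$ lies in a fixed null set. Thus $(F,B)$ is a basis. By Remark 2.1, $v\in\operatorname{ri}D_F$ and $|v_j|<\tau$ on $J\setminus B$. So $(F,T,\varepsilon)$ indexes a term on the left of (4.4).

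Conversely, take such a term, with its vector $v$, and consider the region

$$
y_S=x_S,\qquad y_j=x_j-\varepsilon_js_j\ \ (j\in T),\qquad x\in\operatorname{ri}F,\ \ s>0. \tag{4.5}
$$

For feasible $x'$, the objective of (4.1) at $x'$ exceeds that at $x$ by

$$
\big[h(x')-h(x)+v^T(x'-x)\big]+\sum_{j\in Y}\big(\tau|x_j'-y_j|-\tau|x_j-y_j|-v_j(x'_j-x_j)\big).
$$

Every term is nonnegative. If all vanish, then $x'-x\in L_F$ by (2.1), and $x'_S=x_S$, so $x'=x$. Hence $x$ is the unique minimizer.

The regions (4.5) are therefore disjoint, and they cover almost all feasible $y$. The map $(x_S,s)\mapsto y$ preserves volume, and $\lambda^{Z,a}_\tau(y)=\sum_j s_j$. So each region contributes $\operatorname{vol}(\pi_SF)\,\delta^{|T|}$ to the integral. ∎

**Theorem 4.2.** *The $l_1$ penalty $I$ has the following properties.*

1. *If $h$ is $\{\pm r\}$-generic and $x_r(y)$ minimizes $h+r\|\cdot-y\|_1$, then*
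$$
N(h,rI)=\int_{\mathbf R^n}e^{-2\|x_r(y)-y\|_1}\,dy .
$$
*Moreover, $e^{-2\omega/r}W\le N(h,rI)\le W$ and $e^{-2\omega/r}W^u\le N^u(h,rI)\le W^u$.*
2. *Both counts are nondecreasing over such values of $r$. If $h$ is $\{0\}$-generic, only finitely many $r$ are excluded, and the counts tend to $W$ and $W^u$ as $r\to\infty$.*
3. *Let $I^w(x)=\sum_jw_j\operatorname{dist}(x_j,\mathbf Z)$ with $w>0$, and let $h$ be $\{\pm w_1,\dots,\pm w_n\}$-generic. Then $N(h,I^w)\le W$ and $N^u(h,I^w)\le W^u$.*

*Proof.* The slopes of $rI$ are $\pm r$, each with probability $\frac12$. Lemma 4.1, with $Z=\emptyset$ and $\delta=\frac12$, gives $M_J=\int e^{-2\lambda_r}$. Part 1 follows from Proposition 3.1 and (4.3). Monotonicity follows from (4.2).

If $h$ is $\{0\}$-generic, every proper affine subspace $\pi_B(\operatorname{aff}D_F)$ misses the origin. It therefore meets each line $\mathbf R\varepsilon$, $\varepsilon\in\{\pm1\}^B$, at most once. This proves part 2.

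For part 3, the linear case of Proposition 3.1 and the proof of Lemma 4.1 do not use equality of the slopes. Replace $\tau$ by $w_j$ in coordinate $j$, and let $\lambda$ still denote the unweighted distance to the minimizer. Then again $M_J=\int e^{-2\lambda}$, and $\lambda\ge\operatorname{dist}_J$. ∎

In particular, $N(\iota_P,I)=W$ when $\iota_P$ is $\{\pm1\}$-generic. For other polytopes, $I$ may have whole segments of local minima. By part 2, $W$ is then the count obtained by breaking ties with a vanishingly small generic objective.

## 5. A comparison of penalties.

The counting formula cannot be compared term by term, since a given basis can contribute more for the $l_1$ norm than for a curved penalty (see section 6). Instead, we condition on the coordinates whose slope is not maximal. The remaining coordinates then form an $l_1$ projection problem, to which Lemma 4.1 applies.

**Lemma 5.1.** *Let $\xi$ have independent, identically distributed, symmetric coordinates taking finitely many values, the largest being $\tau$. Let $0<\sigma\le\tau$, and let $\xi^\sigma$ be obtained by truncating each coordinate to $[-\sigma,\sigma]$. Suppose $h$ is $\Lambda$-generic, where $\Lambda$ contains $\pm\sigma$ and all values of $\xi_1$. Then*

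$$
M_J(h,\xi,\tau)\ \ge\ M_J(h,\xi^\sigma,\sigma)\ \ge\ \int\exp\Big(-\frac{\lambda_\sigma(y)}{\Pr[\xi_1\ge\sigma]}\Big)\,dy .
$$

*Proof.* Truncating in stages, it suffices to prove the first inequality when $\sigma<\tau$ and $\xi_1$ takes no value in $(\sigma,\tau)$. Put $\delta=\Pr[\xi_1=\tau]$, and let $\Lambda_0$ be the set of values of $\xi_1$ in $[-\sigma,\sigma]$.

Let $s\in\{\sigma,\tau\}$. In the definition of $M_J(h,\xi^s,s)$, split $B$ as $Z\cup T$, where $T$ consists of the indices with $|\xi_j|=\tau$ before truncation. Each sign pattern on $T$ has probability $\delta^{|T|}$. Summing over $T$ and the signs by Lemma 4.1 gives

$$
M_J(h,\xi^s,s)=\sum_{Z\subseteq J}\ \sum_{a\in\Lambda_0^Z}\Pr[\xi_Z=a]\int\exp\big(-\lambda^{Z,a}_s(y)/\delta\big)\,dy .
$$

The coefficients and $\delta$ are the same for both values of $s$. By (4.2), every integral is at least as large for $s=\tau$ as for $s=\sigma$. This proves the first inequality.

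For the second, keep only the outcomes in which every coordinate of $\xi^\sigma_B$ is $\pm\sigma$, and apply Lemma 4.1 with $Z=\emptyset$. ∎

We can now prove the main result.

**Theorem 5.2.** *Let $P$ be a nonempty polytope, and let $p$ be curved.*

1. *$N(\iota_P,I_p)\ge W$.*
2. *For every polyhedral convex $h$ with domain $P$, $\ \liminf_{r\to\infty}N(h,rI_p)\ge W$.*
3. *If $\sigma=\min p'>0$, the pair $(h,p)$ is regular, and $h$ is $\{\pm\sigma\}$-generic, then $N(h,I_p)\ge N(h,\sigma I)$.*

*All three statements also hold with $N^u$ and $W^u$ in place of $N$ and $W$.*

*Proof.* Let $(h,p)$ be regular, with slope vector $\xi$, and let $0<\sigma<\tau$. Put

$$
\delta=\Pr[\xi_1\ge\sigma]=\text{length of }\{t\in[0,\tfrac12]\mid p'(t)\ge\sigma\}.
$$

We first show that, for every $J$,

$$
M_J(h,\xi,\tau)\ \ge\ \int e^{-\lambda_\sigma(y)/\delta}\,dy. \tag{5.1}
$$

Let $\xi^{(k)}$ be obtained by rounding each coordinate of $\xi$ away from zero to a multiple of $\tau/k$. Its largest value is $\tau$, and $\Pr[\xi^{(k)}_1\ge\sigma]\ge\delta$. Choose $c_k\to0$ so that $h_k(x)=h(x)+c_k^Tx$ is generic for $\pm\sigma$ and the values of $\xi^{(k)}_1$. Write $\lambda_{\sigma,k}$ for the function $\lambda_\sigma$ associated with $h_k$. Lemma 5.1 gives

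$$
M_J(h_k,\xi^{(k)},\tau)\ \ge\ \int e^{-\lambda_{\sigma,k}(y)/\delta}\,dy .
$$

The function $h_k$ has the same cells as $h$, with dual sets $D_F-c_k$. Ties for $(h,\xi)$ have probability zero, so each indicator on the left converges almost surely. Hence the left side tends to $M_J(h,\xi,\tau)$.

For fixed $y$, every limit point of minimizers of (4.1) for $h_k$ is a minimizer for $h$. Thus $\limsup_k\lambda_{\sigma,k}(y)\le\lambda_\sigma(y)$, and Fatou's lemma proves (5.1).

By (4.3), it follows that

$$
M_J(h,\xi,\tau)\ \ge\ e^{-\omega/(\sigma\delta)}\int e^{-\operatorname{dist}_J(y)/\delta}\,dy. \tag{5.2}
$$

For part 1 we have $\omega=0$. As $\sigma\downarrow0$, $\delta$ increases to $\frac12$, so $M_J\ge W_J$.

For part 2, apply (5.2) to $rp$ with $\sigma$ fixed. As $r\to\infty$, again $\delta$ increases to $\frac12$. Thus $\liminf_r M_J\ge e^{-2\omega/\sigma}W_J$. Now let $\sigma\to\infty$.

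In part 3 we have $\delta=\frac12$. The right side of (5.1) is then the value of $M_J$ for the penalty $\sigma I$, computed in the proof of Theorem 4.2.

In each case Proposition 3.1 converts the inequalities for $M_J$ into those for $N$ and $N^u$. ∎

## 6. The size of the gap.

We begin with a segment $P=[0,\zeta]\subset\mathbf R^n$. For curved $p$, Proposition 3.1 gives

$$
N(\iota_P,I_p)=1+\sum_j|\zeta_j|\Pr\Big[\Big|\sum_{i\ne j}\zeta_i\xi_i\Big|<\tau|\zeta_j|\Big]. \tag{6.1}
$$

Let $B_1^n$ be the $l_1$ unit ball. For every polytope,

$$
W(P)=\int_0^\infty2e^{-2t}\operatorname{vol}(P+tB_1^n)\,dt. \tag{6.2}
$$

For the segment, Cauchy's projection formula turns this into $W=1+\mathbf E|\zeta^T\varepsilon|$, where $\varepsilon$ is a uniform sign vector.

For $\zeta=(s,s)$ with $s>0$, we obtain $W=1+s$, while every curved penalty gives $1+2s$. Both quantities multiply under Cartesian products. Products of such segments in even dimension $n$ therefore give ratios arbitrarily close to $2^{n/2}$.

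For $\zeta=(1,1,s)$ with small $s>0$, the term $j=3$ of (6.1) is $o(s)$ for a curved penalty. The same term is $s/2$ for the $l_1$ norm. Theorem 5.2 thus requires compensation between different bases.

*Remark 6.1.* Convexity or concavity of $p$ cannot be dropped. Take $p(t)=\sin^2\pi t$ and $\zeta=(s,s,s)$. Along almost every translate of the segment, $I_p$ is a constant plus a nonzero sinusoid of period one. It has at most $s+3$ local minima, whereas $W=1+\frac32s$.

Next let $P$ be full-dimensional in a subspace $L$ of codimension $m$, and dilate it. The term $F=P$ dominates, and the mean number of local minima per unit volume tends to

$$
\Delta_p(L)=\sum_{|B|=m}|\det V_B|\ \Pr\big[|(VV_B^{-1}\xi_B)_j|<\tau\text{ for } j\notin B\big].
$$

Here the columns of $V$ are an orthonormal basis of $L^\perp$, and $V_B$ ranges over its nonsingular $m\times m$ submatrices. For $p(t)=t^2$ the slopes are uniform, and the Cauchy–Binet formula gives

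$$
\Delta_p(L)=\operatorname{vol}_m\big(L^\perp\cap[-\tfrac12,\tfrac12]^n\big).
$$

By (6.2), the corresponding limit for $W$ is

$$
\Delta_{l_1}(L)=m!\,2^{-m}\operatorname{vol}_m\big(\operatorname{proj}_{L^\perp}B_1^n\big).
$$

Vaaler [15] proved that the first of these two quantities is at least $1$, and Ivanov [13] proved that the second is at most $1$. Theorem 5.2 gives $\Delta_p\ge\Delta_{l_1}$ for every curved $p$. The gap remains exponential when we average over subspaces of proportional dimension.

**Proposition 6.2.** *Fix a curved $p$ and $\beta>0$. There are $\gamma>0$ and $\kappa>1$ with the following property. If $m\ge2$, $m-1=\beta(n-m)$, and $L$ is a uniformly random subspace of codimension $m$ in $\mathbf R^n$, then*

$$
\mathbf E\,\Delta_p(L)\ \ge\ \frac{\gamma\,\kappa^{m-1}}{m}\ \mathbf E\,\Delta_{l_1}(L).
$$

*Proof.* Normalize $\tau=1$. Write $L=\ker A$, where $A$ is a standard Gaussian $m\times n$ matrix with columns $A_j$. We have $|\det A_B|=|\det V_B|\sqrt{\det AA^T}$, and $AA^T$ is independent of $L$. For any fixed $B$ of size $m$, it follows that $\mathbf E\Delta_p$ equals

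$$
\mathbf E\big(|\det A_B|\,\mathbf 1[|A_j^TA_B^{-T}\xi_B|<1\text{ for } j\notin B]\big)
$$

times a factor depending only on $m$ and $n$. The same expression with $\xi=\varepsilon$ gives $\mathbf E\Delta_{l_1}$. Indeed, the pairs $(B,\varepsilon_B)$ satisfying the condition index the facets of $\operatorname{conv}\{\pm A_j\}$, which is almost surely simplicial.

Let $G(x)$ be the probability that a standard normal variable lies in $[-x,x]$. Given $A_B$ and $\xi$, the event above has probability $G(X)^{n-m}$, where $X=1/\|A_B^{-T}\xi_B\|_2$. By rotational invariance, we may take $X=R/\|\xi_B\|_2$, where $R$ is the distance from the first column of $A_B$ to the span of the others.

The variable $R$ is half-normal, and $|\det A_B|$ is $R$ times an independent factor. After weighting by $|\det A_B|$ and normalizing, we have $\Pr[R>x]=e^{-x^2/2}$. Therefore

$$
\Pr[X>x]=\big(\mathbf Ee^{-x^2\xi_1^2/2}\big)^m .
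$$

Let $x_*>0$ maximize $G(x)e^{-\beta x^2/2}$, and put $\gamma=\mathbf Ee^{-x_*^2\xi_1^2/2}$. For $p$, we get $\mathbf E\,G(X)^{n-m}\ge G(x_*)^{n-m}\gamma^m$. For the $l_1$ norm, this expectation is

$$
\int_0^\infty mx\,e^{-mx^2/2}G(x)^{n-m}dx\ \le\ m\,G(x_*)^{n-m}e^{-(m-1)x_*^2/2}.
$$

The result follows with $\kappa=\gamma e^{x_*^2/2}$. This exceeds $1$ because $|\xi_1|<1$ almost surely. ∎

For $p(t)=t^2$ and $\beta=1$, the proof gives $\kappa\approx1.30$.

## 7. Further directions.

When the weight is large, Theorem 5.2 shows that any practical advantage of a curved penalty over the $l_1$ norm does not come from a smaller mean number of local minima. It would be interesting to compare the sizes of their basins of attraction as well.

Part 3 of Theorem 4.2 points to a different modification. Fixed unequal weights keep the projection linear and never raise the generic mean count above $W$. We have not tested this computationally.

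Two geometric questions remain open. The first is whether Theorem 5.2 extends to nonseparable norms that are invariant under permutations and sign changes. The second is whether the count for $t^q$ is nondecreasing in $q>1$ for every polytope.

## Appendix A. Proof of Proposition 3.1 for strictly convex $p$.

*Proof.* Let $\theta$ satisfy (3.2), and let $x$ be a local minimum with $z=x-\theta\in\operatorname{ri}F$. No coordinate of $x$ is a half-integer. Otherwise (3.2) gives $d\in L_F$ that moves this coordinate at unit speed and fixes all other coordinates in $\frac12\mathbf Z$. The directional derivatives along $d$ and $-d$ would then sum to $-2\tau<0$.

Near a point without half-integer coordinates, the function is convex. Such a point $x$ is a local minimum exactly when there is a $v\in D_F$ such that each $v_j$ is a local subgradient at $x_j$ of $\phi$ restricted to $[0,u_j]$. This $v$ is unique. Indeed, the difference of two choices lies in $L_F^\perp$ and is supported on the integral coordinates of $x$, so it vanishes by (3.2).

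Let $\psi$ be the odd function on $(-\tau,\tau)$ that vanishes on $[0,p'(0)]$ and inverts $p'$ on $(p'(0),\tau)$. Its derivative $\psi'$ is the density of $\xi_1$. For given $v_j\ge0$, the admissible values of $x_j$ are:

- the bound $u_j$;
- if $v_j<\tau$, the $u_j$ values $k+\psi(v_j)$ with $k=0,\dots,u_j-1$.

For $v_j<0$ they are the bound $0$ and, if $v_j>-\tau$, the values $k+\psi(v_j)$ with $k=1,\dots,u_j$. So there is one constant branch, together with $u_j\mathbf 1[|v_j|<\tau]$ branches of derivative $\psi'(v_j)$.

Partition $D_F$ into relatively open polyhedra, using its faces and the hyperplanes $v_j\in\{0,\pm p'(0),\pm\tau\}$. On each piece, and for each choice of branches, the map $(z,v)\mapsto\theta=x(v)-z$ is continuously differentiable. Pieces of dimension less than $\dim D_F$ have null images. On the others we apply the area formula [8].

Let the columns of $\bar V$ and $V$ be orthonormal bases of $L_F$ and $L_F^\perp$. Let $\Psi$ be the diagonal matrix of branch derivatives. A coordinate $v_j$ that is constant on $D_F$ has a zero row in $V$, so we may set $\Psi_{jj}=0$ for it. The Jacobian is

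$$
|\det[\bar V,\Psi V]|=\det(V^T\Psi V)=\sum_{|B|=\dim D_F}(\det V_B)^2\prod_{i\in B}\Psi_{ii}.
$$

Extend $\psi'$ by zero outside $(-\tau,\tau)$. Summing over the choices of branches gives

$$
\sum_B(\det V_B)^2\prod_{i\in B}u_i\psi'(v_i)\prod_{j\in S}\big(1+u_j\mathbf 1[|v_j|<\tau]\big).
$$

Since $[\bar V,V]$ is orthogonal, $|\det V_B|=|\det\bar V_S|$. This is nonzero exactly when $(F,B)$ is a basis. On integrating over $F\times D_F$, one factor $|\det V_B|$ changes the volume of $F$ into $\operatorname{vol}(\pi_SF)$. The other changes the measure on $D_F$ into $dv_B$. This gives (3.1).

For $N$, count local minima in $[-\frac12,\frac12)^n$ as before. There is then one branch $x_j=\psi(v_j)$ when $|v_j|<\tau$, and none otherwise. The same calculation gives $M_{[n]}$. ∎
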